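\documentclass{autart}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\EIG}{\mathrm{EIG}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Eff}{\mathrm{Eff}}

\begin{document}

\begin{frontmatter}

\title{A Sharp $k\log k$ Law for Question Size in\\ Dynamic Preference Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how many alternatives an adaptive questionnaire should present when longer questions are answered less often. We study the model of Fukuda and Inoue and treat two sub-problems: (1) comparing the information of questions of different sizes and (2) selecting the sizes worth searching.
First, we prove that, for every prior, the largest Expected Information Gain (EIG) of a question with $k$ alternatives, divided by $k\log k$, is non-increasing in $k$. The resulting constant is optimal for every pair of sizes. The proof extends an entropy inequality of Bristiel and Caputo from the uniform distribution to all distributions, with no loss in the constant.
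Second, we obtain the exact worst-case efficiency of any restriction on question sizes. In particular, if $r_k$ is the response probability at size $k$, then a size $m$ is needed for some prior if and only if $r_m m\log m>r_k k\log k$ for every smaller size $k$. When $r_k=o(1/(k\log k))$, an optimal question is therefore found with polynomially many EIG evaluations.
Finally, we illustrate the results with a numerical example.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The designer of a choice questionnaire must decide how many alternatives to show at once. A long list can reveal more about what people prefer, but fewer people respond to it. Fukuda and Inoue \cite{FI} express this trade-off by multiplying the Expected Information Gain (EIG) \cite{Lindley} of a question by a response probability that depends on its size. Because the candidates are exponentially many, they group them by size and use random sampling to guess which group is promising.

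This suggests a question: which sizes can be ruled out from the response probabilities alone, before any EIG is computed? Suppose, for example, that $90\%$ of respondents answer a question with two alternatives and $40\%$ answer one with three. The two responses carry at most $\log2$ and $\log3$ nats, and $0.9\log2>0.4\log3$, so one might discard the triples. This would be a mistake, since a triple can be about $2.38$ times as informative as the best pair. We show that $3\log3/(2\log2)\approx2.38$ is the exact limit. If only $37\%$ answered the triples, they could be discarded, whatever is known about the preferences.

We solve two problems. The first is to determine how much more informative a question of size $m$ can be than the best question of size $k<m$. The answer is the factor $m\log m/(k\log k)$. The second is to determine how much is lost by searching only a given set of sizes, and to find the smallest set that loses nothing. Both answers hold for arbitrary priors. They therefore apply at every step of a survey, and also to particle approximations of the posterior.

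The role of question size has been studied through estimation error. Shah et al.\ \cite{Shah} give minimax bounds for $m$-ary comparisons with bounded scores. Vojnovi\'c and Yun \cite{VY} show that, for commonly used choice models and a priori unbiased schedules, the mean squared error depends only weakly on the size. In Bayesian design, Pallone et al.\ \cite{Pallone} bound the information of a choice query by a channel capacity. Mart\'in-Urcelay et al.\ \cite{MU} select the size by information per unit cost, and evaluate the dependence of information on size empirically. To our knowledge, no sharp comparison of EIG across sizes that holds for all priors has been given.

The closest mathematical result concerns entropy inequalities. Bristiel and Caputo \cite[Theorem~1.1]{BC} find the best constant for comparing entropy relative to the \emph{uniform} distribution with its average over blocks of a fixed size, and show that point masses are extremal. Our constant and extremal example are the counterparts of theirs. Such estimates belong to the family of entropic Brascamp--Lieb inequalities \cite{CC}. In a survey, however, the predicted response is generally not uniform, and the inequality with equal weights then fails.

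We proceed as follows. First, we bound the information lost by deleting an alternative by the information in the event that this alternative is chosen. Second, for every predicted response distribution, we construct weights on these events that achieve the constant of the uniform case. This construction is the main technical contribution, and its proof does not use \cite{BC}. The solution of the size selection problem follows from these two steps.

\section{System Overview}

We use the system of \cite{FI}, which consists of respondents $H$, an estimator $E$, and a question designer $K$. All logarithms are natural.

The respondents $H$ have a preference $\theta=(\theta_1,\dots,\theta_n)$ with $\theta_i>0$ and $\sum_i\theta_i=1$. A question is a set $q\subseteq\{1,\dots,n\}$ with $|q|\ge2$. Its response $a_q$ follows the Luce model \cite{Luce}:
\begin{equation}\label{luce}
\Pr(a_q=i\mid\theta)=\frac{\theta_i}{\sum_{j\in q}\theta_j},\qquad i\in q.
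\end{equation}

The estimator $E$ supplies the current distribution $\pi$ of $\theta$, which is the prior for the next question. We place no assumption on $\pi$. The EIG of $q$ is the expected Kullback--Leibler divergence of the updated distribution from $\pi$. Equivalently, it is the mutual information
\[
\EIG(q)=I(\theta;a_q).
\]

The designer $K$ holds an estimate $r_k\in(0,1]$ of the probability that a question of size $k$ is answered. It selects, among all $2^n-n-1$ questions, one that maximizes
\[
\EIG^{\mathrm{eff}}(q)=r_{|q|}\,\EIG(q).
\]
Both $\pi$ and $r_k$ may change over time, and $r_k$ need not be monotone in $k$. We consider one time step and omit the time index.

\section{Dynamic Question Designer $K$}

In this section, we formulate the selection of question sizes and give the resulting design algorithm.

\subsection{Selection of Question Sizes}

For $2\le k\le n$, define
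\[
M_k=\max_{|q|=k}\EIG(q),\qquad s_k=r_k\,k\log k .
\]
The quantity $M_k$ depends on $\pi$, whereas $s_k$ does not. If $K$ searches only the sizes in a nonempty set $S\subseteq\{2,\dots,n\}$, its worst-case efficiency is
\begin{equation}\label{effdef}
\Eff(S)=\inf_\pi\frac{\max_{k\in S}r_kM_k}{\max_{2\le k\le n}r_kM_k},
\end{equation}
where the infimum is over priors with a positive denominator.

\begin{problem}[Size Selection Problem]\label{prob}
Given $r_2,\dots,r_n$, determine $\Eff(S)$ for every $S$, and find the smallest $S$ with $\Eff(S)=1$.
\end{problem}

\subsection{Solution Algorithm}

We show in Section~\ref{analysis} that the smallest such set consists of the sizes at which $s_k$ reaches a new maximum:
\begin{equation}\label{Sstar}
S^\ast=\{m\in\{2,\dots,n\}: s_m>s_k\text{ for all }2\le k<m\}.
\end{equation}
Consequently, Algorithm~\ref{alg} returns an exact maximizer of $\EIG^{\mathrm{eff}}$.

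\begin{algorithm}[t]
\caption{Question Design with Size Screening}\label{alg}
\begin{algorithmic}[1]
\Require Current distribution $\pi$ and response probabilities $r_2,\dots,r_n$
\Ensure A question maximizing $\EIG^{\mathrm{eff}}$
\State Compute $s_k=r_kk\log k$ for $k=2,\dots,n$
\State Construct $S^\ast$ according to \eqref{Sstar}
\State Evaluate $\EIG^{\mathrm{eff}}(q)$ for every $q$ with $|q|\in S^\ast$
\State \Return an evaluated question with the largest value
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{analysis}

In this section, we first compare EIG across sizes and solve Problem~\ref{prob}. We then derive the entropy inequality on which both results rest.

\subsection{Comparison of EIG Across Question Sizes}

\begin{theorem}\label{thm:main}
For every prior $\pi$, every question $q$ of size $m$, and every $2\le k\le m$, there is a question $q'\subseteq q$ of size $k$ such that
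\begin{equation}\label{main}
\EIG(q')\ge\frac{k\log k}{m\log m}\,\EIG(q).
\end{equation}
Hence
\begin{equation}\label{mono}
\frac{M_2}{2\log2}\ge\frac{M_3}{3\log3}\ge\dots\ge\frac{M_n}{n\log n}.
\end{equation}
The constants are optimal: for each $2\le m\le n$, there are priors $\pi_{m,\varepsilon}$ under which, as $\varepsilon\to0$,
\begin{equation}\label{sharp}
M_k\to\frac{k\log k}{m}\quad(k\le m),\qquad M_k\to0\quad(k>m).
\end{equation}
\end{theorem}

The proof uses two results. The first bounds the cost of deleting one alternative.

\begin{lemma}\label{lem:delete}
Let $|q|\ge3$ and $j\in q$, and let $Z_j$ be the indicator of the event $a_q=j$. Then
\[
\EIG(q\setminus\{j\})\ge\EIG(q)-I(\theta;Z_j).
\]
\end{lemma}

The proofs of all lemmas are given in the Appendices. For the second result, let $\Delta$ be the set of probability vectors in $\mathbb R^m$. Let $h$ be the binary entropy, and let $d(x\|\mu)$ be the Kullback--Leibler divergence between Bernoulli distributions with means $x$ and $\mu$. Set
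\begin{equation}\label{Cm}
C_m=\frac{\log m}{h(1/m)},\qquad\text{so that}\qquad 1-\frac1{C_m}=\frac{(m-1)\log(m-1)}{m\log m}.
\end{equation}

\begin{theorem}\label{thm:ent}
Let $m\ge3$, and let $\mu\in\Delta$ have positive entries. There are weights $c_1,\dots,c_m\ge0$ with $\sum_jc_j\ge C_m$ such that
\begin{equation}\label{ent}
\sum_{j=1}^m c_j\,d(p_j\|\mu_j)\le\KL(p\|\mu)\qquad\text{for all }p\in\Delta.
\end{equation}
\end{theorem}

For uniform $\mu$ and $c_j=C_m/m$, this is equivalent, by the chain rule, to \cite[Theorem~1.1]{BC} with blocks of size $m-1$. The general case is proved in Section~\ref{sec:ent}.

\subsubsection*{Proof of Theorem \ref{thm:main}}

Let $m\ge3$. Write $p(\theta)$ for the vector of probabilities \eqref{luce}, and put $\mu=\mathbb E_\pi[p(\theta)]$. Substituting $p=p(\theta)$ in \eqref{ent} and taking expectations gives
\[
\sum_{j\in q}c_j\,I(\theta;Z_j)\le\EIG(q).
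\]
Hence some $j$ satisfies $I(\theta;Z_j)\le\EIG(q)/C_m$. Lemma~\ref{lem:delete} and \eqref{Cm} give \eqref{main} for $k=m-1$. Repeated deletion gives \eqref{main} for all $k$, and \eqref{mono} follows.

To construct $\pi_{m,\varepsilon}$, draw $i$ uniformly from $\{1,\dots,m\}$. Give weight $\varepsilon$ to alternative $i$, weight $\varepsilon^2$ to the other alternatives in $\{1,\dots,m\}$, and weight $1$ to the remaining $n-m$ alternatives. Let $\theta$ be the normalized weight vector.

Suppose that $q\subseteq\{1,\dots,m\}$ and $|q|=k$. By symmetry, $a_q$ is marginally uniform on $q$. If $i\in q$, which has probability $k/m$, its conditional distribution tends to the point mass at $i$. If $i\notin q$, its conditional distribution is uniform. Thus $\EIG(q)\to(k/m)\log k$. For any other $q$, the conditional distribution tends to the uniform distribution on $q\setminus\{1,\dots,m\}$ for every $i$, so $\EIG(q)\to0$. This proves \eqref{sharp}. \hfill$\square$

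\begin{remark}
Theorem~\ref{thm:main} depends on the model \eqref{luce}. Consider two equally likely populations. The first is split evenly between the rankings $1\succ2\succ3$ and $3\succ2\succ1$, and the second between $2\succ1\succ3$ and $3\succ1\succ2$. A choice from any pair gives no information about the population, while a choice from the triple gives $\frac12\log2$. No finite factor therefore exists for general distributions over rankings.
\end{remark}

\subsection{Efficiency of a Restricted Search}

The following theorem solves Problem~\ref{prob}. A maximum over the empty set is taken to be $0$.

\begin{theorem}\label{thm:eff}
For every nonempty $S\subseteq\{2,\dots,n\}$,
\begin{equation}\label{eff}
\Eff(S)=\min_{2\le m\le n}\frac{\max_{k\in S,\,k\le m}s_k}{\max_{2\le k\le m}s_k}.
\end{equation}
In particular, $\Eff(S)=1$ if and only if $S\supseteq S^\ast$. Each $m\in S^\ast$ is the only optimal size for some prior.
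\end{theorem}

\subsubsection*{Proof of Theorem \ref{thm:eff}}

Put $w_k=M_k/(k\log k)$, so that $r_kM_k=s_kw_k$. Let $m$ be an optimal size for $\pi$. By \eqref{mono}, the numerator in \eqref{effdef} is at least $w_m\max_{k\in S,k\le m}s_k$. The denominator is $s_mw_m\le w_m\max_{k\le m}s_k$. This proves the lower bound in \eqref{eff}.

Under $\pi_{m,\varepsilon}$, the value $r_kM_k$ tends to $s_k/m$ for $k\le m$ and to $0$ for $k>m$. This proves the upper bound. It also shows that $m\in S^\ast$ is the only optimal size for small $\varepsilon$.

Finally, \eqref{eff} equals $1$ exactly when $S$ contains a maximizer of $s_k$ over $2\le k\le m$ for every $m$. The smallest such maximizer belongs to $S^\ast$, and for $m\in S^\ast$ the only maximizer is $m$. \hfill$\square$

\begin{remark}
Pairwise questions are optimal for every prior if and only if $r_k/r_2\le2\log2/(k\log k)$ for all $k$. More generally, let $(r_k)_{k\ge2}$ be a fixed sequence with $r_kk\log k\to0$, and let $k^\ast$ be the smallest maximizer of $s_k$. Then Algorithm~\ref{alg} evaluates $O(n^{k^\ast})$ questions.
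\end{remark}

\subsection{Derivation of the Entropy Inequality}\label{sec:ent}

In this subsection, we prove Theorem~\ref{thm:ent}. We use the functions
\[
L(x)=-\log x,\qquad \beta(x)=-\log(1-x),\qquad \varphi(x,\mu)=x\log\frac x\mu-x+\mu\ge0,
\]
so that $d(x\|\mu)=\varphi(x,\mu)+\varphi(1-x,1-\mu)$. We also use the logarithmic mean and its classical bounds:
\begin{equation}\label{mean}
\sqrt{xy}\le\Lambda(x,y):=\frac{y-x}{\log(y/x)}=\int_0^1x^ty^{1-t}\,dt\le\frac{x+y}2 .
\end{equation}

Given weights $c_j\in[0,1)$, put $b_j=1-c_j$ and
\begin{equation}\label{gdef}
g_j(x)=\varphi(x,\mu_j)-c_j\,d(x\|\mu_j),\qquad G(p)=\sum_jg_j(p_j).
\end{equation}
Inequality \eqref{ent} states that $G\ge0$ on $\Delta$. Direct computation gives
\begin{equation}\label{gder}
g_j(\mu_j)=g_j'(\mu_j)=0,\qquad g_j'(0+)=-\infty,\qquad g_j''(x)=\frac{b_j}{x}-\frac{c_j}{1-x}=\frac{b_j-x}{x(1-x)} .
\end{equation}
Because of the infinite slope at $0$, a minimizer of $G$ is either a vertex $e_i$ of $\Delta$ or an interior point. At the vertices,
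\begin{equation}\label{vertex}
G(e_i)=b_iL(\mu_i)-\sum_{j\ne i}c_j\beta(\mu_j).
\end{equation}

We prepare five lemmas. The first concerns a function of one variable.

\begin{lemma}\label{lem:psi}
For $0<x<1/2$, let
\[
\psi_A(x)=\frac{L(x)-A}{L(x)-\beta(x)}\cdot\frac{\beta(x)}x .
\]
If $A\ge\log2$, then $\psi_A$ is non-increasing. If $A<\log2$, then $\psi_A>\log2$.
\end{lemma}

The next two lemmas control convexity along lines.

\begin{lemma}\label{lem:ray}
Let $c\in(0,1)^m$. Let $u\in\Delta$ satisfy $u_i=0$ and $u_j>0$ for $j\ne i$, and put $\gamma(t)=G((1-t)e_i+tu)$ for $0\le t\le1$.
\begin{enumerate}
\item[(a)] Either $\gamma''>0$ on $(0,1)$, or $(1-t)\gamma''(t)$ is strictly increasing. In particular, $\gamma''>0$ at every local minimizer in $(0,1)$.
\item[(b)] If the segment passes through $\mu$ and $G(e_i)\ge0$, then $\gamma\ge0$, $\gamma(1)>0$, and $\gamma''>0$ at $\mu$.
\end{enumerate}
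\end{lemma}

\begin{lemma}\label{lem:cubic}
Let $g_1,g_2,g_3$ have the form \eqref{gdef} with $b_1,b_2,b_3\in(0,1)$, and let $N\ge1$. On the plane $x_1+x_2+Nx_3=1$, put $z_i=b_i-x_i$ and
\[
P(x)=x_1(1-x_1)z_2z_3+x_2(1-x_2)z_1z_3+Nx_3(1-x_3)z_1z_2 .
\]
For $x\ge0$ on this plane, put $\Gamma(x)=g_1(x_1)+g_2(x_2)+Ng_3(x_3)$.
\begin{enumerate}
\item[(a)] Where all $x_i>0$, the Hessian determinant of $\Gamma$ has the sign of $P$. Moreover,
\begin{equation}\label{Pedge}
P|_{x_3=0}=b_3x_1x_2(b_2-c_1),\qquad P|_{x_1=0}=Nb_1x_3\bigl[(1-x_3)b_2-c_3x_2\bigr].
\end{equation}
\item[(b)] Let $\xi^0,\xi^1,\xi^2,\xi^3$ be distinct points, in this order, on a line in the plane on which $P\not\equiv0$. Suppose that $P(\xi^0)\le0$ and $P(\xi^3)\le0$. Suppose also that $\xi^1$ and $\xi^2$ have positive coordinates, and that the Hessians of $\Gamma$ there are positive semidefinite and not both zero. Then $\Gamma$ is convex on the segment $[\xi^1,\xi^2]$.
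\end{enumerate}
\end{lemma}

The last two lemmas are used when one entry of $\mu$ is large. Define
\[
\Delta_i=\{p\in\Delta:p_j\le\mu_j\text{ for all }j\ne i\}.
\]

\begin{lemma}\label{lem:region}
Suppose that $b_j>\mu_j$ for all $j$, and put $y=1-\mu_1$.
\begin{enumerate}
\item[(a)] Each $g_j$ is nonnegative and decreasing on $[0,\mu_j]$. If $g_j(x)<0$ and $x<1$, then $g_j'(x)<0$.
\item[(b)] If $G\ge0$ on every $\Delta_i$, then $G\ge0$ on $\Delta$.
\item[(c)] If $j\ge2$ and $b_j\ge\max\{c_1,\Lambda(\mu_j,y)\}$, then $G\ge0$ on $\Delta_j$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:mid}
Let $4\le m\le10$, $\kappa=C_m/(m-1)$, and $\alpha=1/\kappa-1$. Then $1/2<\kappa<1$, and the following hold.
\begin{enumerate}
\item[(a)] The function $g(x,\nu)=\varphi(x,\nu)-\kappa(1-\nu)d(x\|\nu)$ is jointly convex on $\{0\le x\le\nu,\ 0<\nu<1\}$.
\item[(b)] With $\eta(x)=(1-x)\beta(x)$, all $0<x<y\le1/2$ satisfy
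\begin{align}
(\alpha+1-y)\beta(y)&\ge(m-1)\,\eta\Bigl(\frac y{m-1}\Bigr),\label{V1}\\
(\alpha+x)L(x)&\ge yL(y)+(m-2)\,\eta\Bigl(\frac{y-x}{m-2}\Bigr).\label{V2}
\end{align}
\end{enumerate}
\end{lemma}

\subsubsection*{Proof of Theorem \ref{thm:ent}}

Let $\mu_1$ be the largest entry of $\mu$. We distinguish four cases. In cases (1) and (2), we choose the weights so that $G$ vanishes at every vertex. By \eqref{vertex}, this means
\begin{equation}\label{fixed}
c_i=1-\sum_{j\ne i}\frac{\beta(\mu_j)}{L(\mu_i)}\,c_j,\qquad i=1,\dots,m .
\end{equation}
Since $m\ge3$, we have $\prod_{j\ne i}(1-\mu_j)>\mu_i$, that is, $\sum_{j\ne i}\beta(\mu_j)<L(\mu_i)$. The right-hand side of \eqref{fixed} is therefore a contraction in the maximum norm from $[0,1]^m$ into $(0,1]^m$. Its fixed point is positive, and hence lies in $(0,1)^m$. For these weights,
\begin{equation}\label{GF}
G(p)=\sum_j\bigl[c_jh(p_j)+p_j\log p_j\bigr],
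\end{equation}
because the two sides differ by an affine function and both vanish at the vertices. Once $G\ge0$ is proved, evaluating \eqref{GF} at the uniform vector gives $\sum_jc_j\ge C_m$.

\subsubsection*{(1) The case $\mu_1<1/2$}

Let $A_j(x)=b_jL(x)+c_j\beta(x)$. This function is strictly convex, and $A_j(1/2)=\log2$. By \eqref{fixed}, every $A_j(\mu_j)$ equals $A:=\sum_kc_k\beta(\mu_k)$. We also have $g_j'=A-A_j$. For $0<x<1/2$, solving for $c_j$ or $b_j$ gives
\begin{equation}\label{solve}
\begin{aligned}
A_j(x)=B&\ \Longrightarrow\ c_j\beta(x)=x\psi_B(x),\\
A_j(1-x)=B&\ \Longrightarrow\ b_j\beta(x)=x\psi_B(x).
\end{aligned}
\end{equation}
In particular, $A=\sum_j\mu_j\psi_A(\mu_j)$. By Lemma~\ref{lem:psi}, this forces $A\ge\log2$.

Suppose that $G$ has a negative minimum at $p$. Then $p$ is interior and $p\ne\mu$. By stationarity, all $A_j(p_j)$ have a common value $B$. Some $k$ satisfies $p_k<\mu_k<1/2$. Since $A_k(\mu_k)\ge A_k(1/2)$, strict convexity gives $B>A$. Some $i$ satisfies $p_i>\mu_i$. Since $A_i\le A$ on $[\mu_i,1/2]$, we must have $p_i>1/2$.

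Put $t=1-p_i=\sum_{j\ne i}p_j<1/2$. The $j$-th term of \eqref{GF} equals $c_j\beta(p_j)-p_jA_j(p_j)$. Using $B=b_i\beta(t)+c_i\beta(p_i)$ and \eqref{solve}, we obtain
\begin{align*}
G(p)&=\sum_jc_j\beta(p_j)-B=\sum_{j\ne i}c_j\beta(p_j)-b_i\beta(t)\\
&=\sum_{j\ne i}p_j\bigl[\psi_B(p_j)-\psi_B(t)\bigr].
\end{align*}
This is nonnegative by Lemma~\ref{lem:psi}, a contradiction.

\subsubsection*{(2) The case $m=3$}

Let $T_i$ be the segment from $e_i$ through $\mu$ to the opposite edge. By Lemma~\ref{lem:ray}(b), $G$ is nonnegative on $T_i$ and positive at its far end. On the edge joining $e_j$ and $e_k$, \eqref{GF} reads $G=(c_j+c_k-1)h(p_j)$. Hence $c_j+c_k>1$ for all $j\ne k$, and $G\ge0$ on the boundary of $\Delta$.

We apply Lemma~\ref{lem:cubic} with $N=1$, so that $\Gamma=G$. By \eqref{Pedge} and symmetry, $P$ is negative on the open edges and zero at the vertices. Let $\Omega$ be the set of interior points where the Hessian of $G$ is positive semidefinite and nonzero. The line through two points of $\Omega$ meets the boundary in two points, at least one of which lies on an open edge. Lemma~\ref{lem:cubic}(b) thus shows that $G$ is convex on every segment joining two points of $\Omega$. By Lemma~\ref{lem:ray}(a), every interior local minimizer belongs to $\Omega$.

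We claim that $\mu\in\Omega$. The Hessian at $\mu$ is nonzero by Lemma~\ref{lem:ray}(b). If it were not positive semidefinite, then $G(\mu+v)<0$ and $G(\mu-v)<0$ for some small $v$. These two points lie on opposite sides of $T_1$. Now $T_1$ divides $\Delta$ into two triangles, and $G\ge0$ on the boundary of each. Each triangle would therefore contain an interior local minimizer with a negative value. By convexity, $G<0$ on the segment joining these minimizers. This is impossible, because the segment crosses $T_1$.

If $G$ had a negative minimum at $p$, then $p\in\Omega$, and $G$ would be convex on $[\mu,p]$. Since $G$ and its gradient vanish at $\mu$, this would give $G(p)\ge0$. Hence $G\ge0$.

\subsubsection*{(3) The case $\mu_1\ge1/2$ and $m\ge11$}

Put $y=1-\mu_1\le1/2$, so that $\mu_j<y$ for $j\ge2$. Choose
\[
b_1=1,\qquad b_j=\Lambda(\mu_j,y)\quad(j\ge2).
\]
Then $b_j>\mu_j$ for all $j$. Since $g_1=\varphi(\cdot,\mu_1)\ge0$, Lemma~\ref{lem:region}(a) gives $G\ge0$ on $\Delta_1$. Parts (c) and (b) then give $G\ge0$ on $\Delta$.

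It remains to prove $\sum_jb_j\le m-C_m$. By \eqref{mean}, $\Lambda$ is concave and increasing in each argument. Therefore
\[
\sum_jb_j\le1+(m-1)\Lambda\Bigl(\frac y{m-1},y\Bigr)=1+y\Lambda(1,m-1)\le1+\frac{m-1}{2\log m}.
\]
With $D_m=(m-1)\log\frac m{m-1}$, we have $m-C_m=mD_m/(\log m+D_m)$. After multiplication by $(\log m)/m$, it suffices to show
\[
\frac12+\frac{\log m-1/2}m\le\Bigl(\frac1{\log m}+\frac1{D_m}\Bigr)^{-1}.
\]
For $m\ge11$, the left-hand side is decreasing and the right-hand side is increasing. At $m=11$, the former is less than $0.673$ and the latter exceeds $0.681$.

\subsubsection*{(4) The case $\mu_1\ge1/2$ and $4\le m\le10$}

Again put $y=1-\mu_1$. With $\kappa$ and $\alpha$ from Lemma~\ref{lem:mid}, choose
\begin{equation}\label{midc}
c_j=\kappa(1-\mu_j),\qquad\text{that is,}\qquad b_j=1-\kappa+\kappa\mu_j=\kappa(\alpha+\mu_j).
\end{equation}
Then $\sum_jc_j=C_m$, $b_j>\mu_j$, and $g_j=g(\cdot,\mu_j)$. By Lemma~\ref{lem:region}(b) and relabeling, it suffices to treat $\Delta_1$ and $\Delta_2$.

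\emph{The region $\Delta_1$.}
Replace $p_2,\dots,p_m$ by their average, replace $\mu_2,\dots,\mu_m$ by their average, and recompute the weights by \eqref{midc}. By Lemma~\ref{lem:mid}(a), this does not increase $G(p)$. The new $p$ lies on the segment from $e_1$ to the new $\mu$. By \eqref{vertex} and \eqref{V1}, the new function satisfies $G(e_1)\ge0$. Lemma~\ref{lem:ray}(b) now gives $G(p)\ge0$.

\emph{The region $\Delta_2$ when $b_2\ge c_1$.}
We have $b_2=1-\kappa+\kappa\mu_2$ and $b_2\ge\kappa y$. Combining these with weights $1/(2\kappa)$ and $1-1/(2\kappa)$ gives
\[
b_2\ge\frac{\mu_2+y}2+(1-\kappa)\Bigl(\frac1{2\kappa}-y\Bigr)\ge\Lambda(\mu_2,y).
\]
Thus Lemma~\ref{lem:region}(c) applies.

\emph{The region $\Delta_2$ when $b_2<c_1$.}
Put $N=m-2$ and $\nu=(y-\mu_2)/N$. Averaging the coordinates $3,\dots,m$ as above, we may assume that $\mu_3=\dots=\mu_m=\nu$ and $p_3=\dots=p_m$. We must then show that the function $\Gamma$ of Lemma~\ref{lem:cubic} is nonnegative on the rectangle
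\[
0\le x_1\le\mu_1,\qquad0\le x_3\le\nu,\qquad x_2=1-x_1-Nx_3 .
\]

Suppose that $\Gamma$ has a negative minimum on this rectangle at $\xi$. By \eqref{vertex} and \eqref{V2}, $\Gamma(0,1,0)\ge0$, so $\xi_2<1$. The infinite slopes in \eqref{gder} then give $\xi_1,\xi_3>0$. By Lemma~\ref{lem:region}(a), $g_2(\xi_2)<0$ and $g_2'(\xi_2)<0$. Since $g_1'(\mu_1)=g_3'(\nu)=0$, minimality implies $\xi_1<\mu_1$ and $\xi_3<\nu$. Thus $\xi$ is interior, and the Hessian at $\xi$ is positive semidefinite.

Set $\xi^1=(\mu_1,\mu_2,\nu)$ and $\xi^2=\xi$. At $\xi^1$, all $z_i$ are positive, so the Hessian is positive definite and $P>0$. Along the line from $\xi^1$ to $\xi^2$, the coordinates $x_1$ and $x_3$ decrease, and $x_2$ increases.

Extend this line backward to the first point $\xi^0$ at which both $z_1\le0$ and $z_3\le0$. There $z_2>0$, and one of $z_1,z_3$ vanishes. Hence $P(\xi^0)$ equals $b_1c_1z_2z_3$ or $Nb_3c_3z_1z_2$, and it is nonpositive.

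Extend the line forward to the first point $\xi^3$ at which $x_1=0$ or $x_3=0$. If $x_3=0$, then $P(\xi^3)\le0$ by \eqref{Pedge} and $b_2<c_1$. If $x_1=0$, then $0\le x_3\le\nu$ gives
\[
\frac{c_3x_2}{1-x_3}=\kappa(1-\nu)\frac{1-Nx_3}{1-x_3}\ge\kappa(1-N\nu)=\kappa(\mu_1+\mu_2)>\kappa y=c_1>b_2 ,
\]
and again $P(\xi^3)\le0$ by \eqref{Pedge}.

By Lemma~\ref{lem:cubic}(b), $\Gamma$ is convex on $[\xi^1,\xi^2]$. Since $\Gamma$ and its gradient vanish at $\xi^1$, we obtain $\Gamma(\xi)\ge0$, a contradiction.

The four cases cover all $m\ge3$ and all $\mu$, and Theorem~\ref{thm:ent} follows. \hfill$\square$

\section{Numerical Example}

In this section, we evaluate Theorem~\ref{thm:eff} for $r_k=\rho^{k-1}$, so that each additional alternative multiplies the response probability by $\rho$. Then $s_{k+1}>s_k$ exactly when
\[
\rho>\frac{k\log k}{(k+1)\log(k+1)}.
\]
This threshold increases with $k$. For $k=2,3,4,5$, it is approximately $0.421$, $0.594$, $0.689$, and $0.749$. Table~\ref{tab} lists the resulting sets $S^\ast$, the number of questions evaluated by Algorithm~\ref{alg}, and the worst-case efficiency of asking only pairs. All entries are computed from \eqref{Sstar} and \eqref{eff}.

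\begin{table}[ht]
\centering
\caption{Size screening for $r_k=\rho^{k-1}$}\label{tab}
\begin{tabular}{clrrc}
\hline
$\rho$ & $S^\ast$ & Evaluations, $n=7$ & Evaluations, $n=30$ & $\Eff(\{2\})$\\
\hline
$0.4$ & $\{2\}$ & 21 & 435 & 1\\
$0.5$ & $\{2,3\}$ & 56 & 4,495 & 0.841\\
$0.6$ & $\{2,3,4\}$ & 91 & 31,900 & 0.694\\
$0.7$ & $\{2,3,4,5\}$ & 112 & 174,406 & 0.502\\
\hline
\multicolumn{2}{l}{Full search} & 120 & 1,073,741,793 & \\
\hline
\end{tabular}
\end{table}

The saving is moderate for $n=7$, the value used in \cite{FI}, and grows rapidly with $n$. The search in \cite{FI} finds an optimal question with a probability derived under a Gumbel assumption on the values of $\EIG^{\mathrm{eff}}$. Algorithm~\ref{alg} always finds one and needs no such assumption. When the remaining candidates are still too many, the same screening can precede a randomized search.

\section{Conclusion}

We determined how the information of the best choice question can grow with its size. Under the Luce model, $M_k/(k\log k)$ is non-increasing for every prior, and the constants cannot be improved. The proof rests on a weighted entropy inequality for which the uniform distribution is the worst case. As a consequence, the response probabilities alone determine which sizes can be needed and how much any restriction on sizes can lose. These results concern the one-step criterion $\EIG^{\mathrm{eff}}$. We have not addressed designs that plan several questions ahead or that minimize squared error.

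\appendix

\section{Appendix: Proof of Lemma \ref{lem:delete}}

Define $a'=a_q$ if $a_q\ne j$. If $a_q=j$, let $a'$ be a fresh response to $q\setminus\{j\}$ under the same $\theta$. By \eqref{luce}, given $\theta$ and either value of $Z_j$, the variable $a'$ is distributed as a response to $q\setminus\{j\}$. Hence $a'$ and $Z_j$ are independent given $\theta$, and
\[
\EIG(q\setminus\{j\})=I(\theta,Z_j;a')\ge I(\theta;a'\mid Z_j)\ge I(\theta;a_q\mid Z_j).
\]
The first inequality follows from the chain rule. The second holds because $a_q$ is a function of $(a',Z_j)$. Since $Z_j$ is a function of $a_q$, the last term equals $\EIG(q)-I(\theta;Z_j)$. \hfill$\square$

\section{Appendix: Proof of Lemma \ref{lem:psi}}

Write $\ell=L(x)-\beta(x)=\log\frac{1-x}x$ and $\ell_0=L(x)-\log2=\log\frac1{2x}$. Both are positive. Differentiation gives
\begin{equation}\label{dpsi}
(\log\psi_{\log2})'=-\frac{\log2-h(x)}{x(1-x)\ell\ell_0}+\Bigl(\frac1{(1-x)\beta(x)}-\frac1x\Bigr).
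\end{equation}
The bounds \eqref{mean} give
\[
\beta(x)\ge\frac{2x}{2-x},\qquad\ell\le\frac{1-2x}{\sqrt{x(1-x)}},\qquad\ell_0\le\frac{1-2x}{\sqrt{2x}} .
\]
By the first bound, the term in parentheses in \eqref{dpsi} is at most $1/(2(1-x))$. By the other two and Pinsker's inequality,
\[
x\ell\ell_0\le(1-2x)^2\le2\bigl(\log2-h(x)\bigr).
\]
Hence \eqref{dpsi} is nonpositive. Since $\psi_{\log2}(x)\to\log2$ as $x\to1/2$, we also have $\psi_{\log2}\ge\log2$. Both claims now follow from
\[
\psi_A(x)=\psi_{\log2}(x)-(A-\log2)\frac{\beta(x)}{x\ell},
\]
because $\beta(x)/x$ and $1/\ell$ are positive and increasing. \hfill$\square$

\section{Appendix: Proof of Lemma \ref{lem:ray}}

(a) Put $\bar b=\sum_{j\ne i}b_ju_j$. By \eqref{gder},
\[
(1-t)\gamma''(t)=(\bar b-c_i)\frac{1-t}t+b_i-\sum_{j\ne i}c_ju_j^2\,\frac{1-t}{1-tu_j}.
\]
If $\bar b\ge c_i$, then $b_i\ge\sum_{j\ne i}c_ju_j>\sum_{j\ne i}c_ju_j^2$, so this expression is positive. If $\bar b<c_i$, it is strictly increasing.

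Suppose that $\gamma'(t_0)=0$ and $\gamma''(t_0)\le0$ for some $t_0\in(0,1)$. Then $\gamma''<0$ on $(0,t_0)$, so $\gamma$ is strictly increasing on $[0,t_0]$. In particular, $t_0$ is not a local minimizer.

(b) Let $t_0$ correspond to $\mu$, so that $\gamma(t_0)=\gamma'(t_0)=0$. Since $\gamma(0)\ge0$, the preceding argument gives $\gamma''(t_0)>0$. By (a), there is $t_1\in[0,t_0)$ such that $\gamma$ is concave on $[0,t_1]$ and strictly convex on $[t_1,1]$. On $[t_1,1]$, we get $\gamma\ge0$, with equality only at $t_0$. On $[0,t_1]$, we get $\gamma\ge\min\{\gamma(0),\gamma(t_1)\}\ge0$. \hfill$\square$

\section{Appendix: Proof of Lemma \ref{lem:cubic}}

(a) Put $f_i=g_i''(x_i)=z_i/(x_i(1-x_i))$. In the coordinates $(x_1,x_3)$, the Hessian determinant is
\[
\det\begin{pmatrix}f_1+f_2&Nf_2\\Nf_2&N^2f_2+Nf_3\end{pmatrix}
=N(f_2f_3+f_1f_3+Nf_1f_2)=\frac{NP(x)}{\prod_ix_i(1-x_i)} .
\]
Substituting $x_3=0$, $x_1+x_2=1$ gives the first formula in \eqref{Pedge}. Substituting $x_1=0$, $1-x_2=Nx_3$ gives the second.

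(b) Along a line with direction $v$, the coefficient of degree four in $P$ is
\[
-v_1v_2v_3(v_1+v_2+Nv_3)=0.
\]
Thus $P$ has degree at most three on the line.

Suppose that $P(\zeta)\le0$ for some $\zeta$ strictly between $\xi^1$ and $\xi^2$. At the five points $\xi^0,\xi^1,\zeta,\xi^2,\xi^3$, the values of $P$ are then alternately nonpositive and nonnegative. The fourth divided difference of $P$ at these points is zero, and all five of its terms are nonpositive. Hence $P$ has five zeros, which contradicts $P\not\equiv0$.

Therefore $P>0$ on the open segment. By continuity, the Hessian is positive definite throughout it or negative definite throughout it. The latter is impossible, because the Hessian at one endpoint is positive semidefinite and nonzero. \hfill$\square$

\section{Appendix: Proof of Lemma \ref{lem:region}}

(a) By \eqref{gder}, $g_j$ is strictly convex on $[0,b_j]$, with minimum $0$ at $\mu_j$, and concave on $[b_j,1]$. If $g_j(x)<0$, then $x>b_j$ and $g_j(x)<g_j(b_j)$. Concavity gives $g_j'(x)<0$.

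(b) Suppose that $G$ has a negative minimum at $p$. Since $e_i\in\Delta_i$, the point $p$ is interior. Some $i$ satisfies $g_i(p_i)<0$, so $p_i>b_i$ and $g_i'(p_i)<0$. Let $j\ne i$. The second-order condition $g_i''(p_i)+g_j''(p_j)\ge0$ gives $p_j<b_j$. The first-order condition gives $g_j'(p_j)=g_i'(p_i)<0$. Hence $p_j<\mu_j$. Thus $p\in\Delta_i$, a contradiction.

(c) Write $x=\mu_j$ and $b=b_j$, and let $J(t)=b\log(t/x)-(t-x)$. This function is concave, $J(x)=0$, and $J(y)\ge0$ because $b\ge\Lambda(x,y)$. Hence $J\ge0$ on $[x,y]$. For $v\in[x,y]$, Taylor's formula and integration by parts give
\begin{equation}\label{gpos}
g_j(v)=\int_x^v\frac{v-t}{1-t}J'(t)\,dt=\int_x^v\frac{1-v}{(1-t)^2}J(t)\,dt\ge0 .
\end{equation}

Let $p\in\Delta_j$ and $v=p_j$, so that $v\ge x$. If $v\le y$, all terms of $G(p)$ are nonnegative. If $v>y$, then $p_1\le1-v<\mu_1$. Part (a) and $c_1\le b$ give
\begin{align*}
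G(p)&\ge g_j(v)+g_1(1-v)\\
&\ge b\bigl[d(v\|x)-d(v\|y)\bigr]+\varphi(1-v,1-y)-\varphi(1-v,1-x).
\end{align*}
The last expression is affine in $v$. It equals $g_j(y)\ge0$ at $v=y$ and $J(y)\ge0$ at $v=1$. It is therefore nonnegative on $[y,1]$. \hfill$\square$

\section{Appendix: Proof of Lemma \ref{lem:mid}}

For $m=4,\dots,10$, the values of $\alpha=(m-1)h(1/m)/\log m-1$, rounded to four decimals, are
\[
0.2169,\quad0.2437,\quad0.2573,\quad0.2645,\quad0.2683,\quad0.2701,\quad0.2706 .
\]
In particular, $1/2<\kappa<1$.

(a) Write $g=(1-\kappa)\varphi+\kappa F$, where $F(x,\nu)=\varphi(x,\nu)-(1-\nu)d(x\|\nu)$. The function $\varphi$ is jointly convex, so it suffices to treat $F$. By Taylor's formula in $x$,
\[
F(x,\nu)=\int_x^\nu\frac{(t-x)(\nu-t)}{t(1-t)}\,dt .
\]
For $0<x<\nu$, we obtain
\[
F_{xx}=\frac{\nu-x}{x(1-x)},\qquad F_{\nu\nu}=\frac{\nu-x}{\nu(1-\nu)},\qquad F_{x\nu}=-\frac{\nu-x}{\Lambda\bigl(x(1-\nu),\nu(1-x)\bigr)} .
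\]
The lower bound in \eqref{mean} gives $F_{x\nu}^2\le F_{xx}F_{\nu\nu}$. Thus $F$ is convex for $0<x<\nu$, and by continuity on the stated set.

(b) Since $\eta'(x)=1-\beta(x)\le1-x$, we have $\eta(x)\le x-x^2/2$.

For \eqref{V1}, it therefore suffices to show that
\[
f(y)=(1.216-y)\beta(y)-y+y^2/18
\]
is nonnegative on $[0,1/2]$. With $w=1/(1-y)\in[1,2]$, we have $f''=-w+0.216w^2+1/9<0$. Since $f(0)=0$ and $f(1/2)>0.01$, the claim follows.

For \eqref{V2}, put $w=y-x$. If $m=4$, the last term is at most $w-w^2/4\le0.04+0.8w$. If $m\ge5$, it is at most $w$. The functions $yL(y)+0.8y$ and $yL(y)+y$ are increasing on $(0,1/2]$, so we may replace $y$ by $1/2$ in these bounds. It then suffices to prove
\[
f(x):=(\alpha_0+x)L(x)+\lambda x\ge\tau,\qquad0<x\le1/2,
\]
for the following parameters. The last three columns are rounded values.
\[
\begin{array}{c|ccc|ccc}
 &\alpha_0&\lambda&\tau&f(0.1)&f'(0.1)&f(0.5)\\\hline
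m=4&0.216&0.8&0.787&0.8076&-0.0574&0.8963\\
5\le m\le10&0.24&1&0.847&0.8829&-0.0974&1.0129
\end{array}
\]
Since $f''(x)=(\alpha_0-x)/x^2$, the function $f$ is convex on $(0,\alpha_0]$ and concave on $[\alpha_0,1/2]$. On the first interval, the tangent at $0.1$ gives $f\ge f(0.1)-0.014>\tau$. On the second, $f\ge\min\{f(\alpha_0),f(1/2)\}>\tau$. \hfill$\square$

\end{document}
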